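# Limit Laws of the Smoothed Conditional Value-at-Risk based Pickands Estimators beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Polak built smoothed Pickands estimators of the extreme value index $\gamma$ from the top $m$ conditional value-at-risk (CVaR) order statistics, and stated their asymptotic normality for smooth tails with $\gamma<1/2$. We prove an expansion of these estimators for every $\gamma<1$ under the domain of attraction condition alone. Under a second-order condition, it shows that an estimator is asymptotically normal at rate $\sqrt m$ if and only if $\lfloor 1/(2-2\gamma)\rfloor$ explicit moments of its weight measure vanish. Otherwise the rate loses a logarithmic factor or the limit contains a power of a stable variable, with transitions at $\gamma=1/2,3/4,5/6,\dots$. We find the infimum of the asymptotic variance in closed form, show that no measure attains it, and give data-driven measures that approach it for every $\gamma<1$. We also prove that consistency holds exactly when $\gamma\le1$, and obtain limit laws for $\gamma\ge 1$.

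## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables (r.v.) with common distribution function (d.f.) $F$. We write $F\in\mathscr D(G_\gamma)$ if, for some $a_n>0$ and $b_n\in\mathbb R$,
$$
F^n(a_nx+b_n)\to G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0,
$$
with $G_0(x)=\exp(-e^{-x})$. The *extreme value index* $\gamma$ is estimated from about $m$ of the descending order statistics $X_1^{(n)}\ge\dots\ge X_n^{(n)}$. Throughout, $m=m(n)$ is an *intermediate sequence*: $m\to\infty$ and $m/n\to0$.

The estimator of Pickands (1975) is location and scale invariant and consistent for every $\gamma$. Its variance was reduced by Drees (1995) and Yun (2002), and by Segers (2005), who integrated log-spacings against a signed measure and found the optimal measure. Chen (2021) replaced the order statistics in Yun's estimator by the CVaR order statistics
$$
Y_l^{(n)}=\frac1l\sum_{p=1}^lX_p^{(n)},
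$$
and Li and Polak (2024a) obtained a normal limit for this estimator when $\gamma<1/2$.

Li and Polak (2024b) made the same replacement in Segers' class. Their main result (Theorem 3.2 and Corollary 3.1 there) is asymptotic normality for $\gamma<1/2$, under a second-order condition on the density of the tail quantile function. They report finding no solution to Segers' optimality equation, and optimize numerically over beta measures instead. We know of no limit law for these estimators when $\gamma\ge1/2$.

Simpler statistics have been studied in that range. Csörgő and Mason (1986) and Csörgő, Haeusler and Mason (1991) found the normal and stable limits of a single sum of extreme values. Das and Ghosh (2013) obtained Gaussian and stable limits of the mean excess plot for $0<\gamma<1/2$ and $1/2<\gamma<1$, away from the top order statistics. Ghosh and Resnick (2010) treated that plot for $\gamma\ge1$. These results identify the leading fluctuation. A signed measure can cancel that fluctuation, so the smoothed estimators require all terms down to order $m^{-1/2}$, uniformly up to the sample maximum.

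Our main result, Theorem 3.2, provides these terms for every $\gamma<1$. It needs no density, and it needs no second-order condition when the estimator is centered at its population version. It leads to a necessary and sufficient condition for $\sqrt m$-normality, which can be met for every $\gamma<1$. Theorem 4.1 then solves the variance minimization problem. The infimum equals Segers' optimal variance for $\gamma\le3/4$, and exceeds it by an explicit factor for $3/4<\gamma<1$.

Section 2 defines the estimators, Section 3 states their large sample properties, Section 4 treats the choice of the measure, and Section 5 concludes. The proofs are in the appendices.

## 2 The Smoothed Pickands Estimators

Let $\Lambda$ be the set of finite signed Borel measures $\lambda$ on $(0,1]$ with
$$
\lambda(0,1]=0,\qquad \int\log(1/t)\,|\lambda|(dt)<\infty,\qquad\int\log(1/t)\,\lambda(dt)=1 .
$$
For $0<\epsilon<1/2$ put $\|\lambda\|_\epsilon=\int t^{-1/2-\epsilon}|\lambda|(dt)$. For $0<t\le1$ and $0<c<1$ we abbreviate
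$$
j=\lceil tm\rceil,\qquad i=\lfloor cj\rfloor+1,\qquad k=j+1,\qquad \Delta=\frac1i-\frac1k .
$$

**Definition 2.1** (Li and Polak, 2024b). For $0<c<1$ and $\lambda\in\Lambda$, with $\log 0:=0$,
$$
\widehat\gamma_{n,m}(c,\lambda)=\int\log\bigl(Y_i^{(n)}-Y_k^{(n)}\bigr)\,\lambda(dt).
$$

The ranks are shifted by one, as in equation (3.14) of that paper, so that the undefined $Y_0^{(n)}$ never occurs.

The effect of rounding the ranks is measured by the known constant $R_m=\int\log\Delta\,d\lambda-1$. From
$$
\frac{tm\Delta}{1/c-1}=\frac{tm}{k}\cdot\frac{\lceil(1-c)j\rceil}{(1-c)j}\cdot\frac{cj}{i}
$$
we get
$$
|R_m|\le3\int\log\Bigl(1+\frac{2}{c(1-c)tm}\Bigr)|\lambda|(dt)\le C_\epsilon\|\lambda\|_\epsilon\{c(1-c)m\}^{-1/2-\epsilon}.\tag{2.1}
$$
For fixed $c$, therefore, $R_m\to0$ for every $\lambda\in\Lambda$, and $R_m=o(m^{-1/2})$ if $\|\lambda\|_\epsilon<\infty$.

## 3 Large Sample Properties

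### 3.1 Weak Consistency

**Theorem 3.1.** *If $F\in\mathscr D(G_\gamma)$ with $\gamma\in\mathbb R$, $0<c<1$ and $\lambda\in\Lambda$, then $\widehat\gamma_{n,m}(c,\lambda)\xrightarrow{p}\min(\gamma,1)$.*

The case $\gamma<1$ is Theorem 3.1 of Li and Polak (2024b).

### 3.2 Regular Variation and the Bias

Let $U(t)=F^{-1}(1-1/t)$. The condition $F\in\mathscr D(G_\gamma)$ holds if and only if there is a positive function $a$, regularly varying with index $\gamma$, such that
$$
h(y;t):=\frac{U(t/y)-U(t)}{a(t)}\to h_\gamma(y):=\int_y^1u^{-\gamma-1}du,\qquad t\to\infty,\tag{3.1}
$$
locally uniformly in $y>0$ (de Haan and Ferreira, 2006, Theorem 1.1.6 and Appendix B). We write
$$
\beta=1-\gamma,\qquad\kappa=\kappa(c)=\frac{1/c-1}{h_\gamma(c)},\qquad H_{\gamma,\rho}(y)=\int_y^1u^{-\gamma-1}h_\rho(u)\,du .
$$
For $\gamma<1$, let $V(x)=x^{-1}\int_0^xU(1/s)\,ds$ and $e_n(x)=x\{V(x/n)-U(n/x)\}$. Define
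$$
D=V(i/n)-V(k/n),\qquad \gamma_{n,m}(c,\lambda)=\int\log D\,d\lambda,\qquad w_n(t,c)=\frac{\Delta\, e_n(m)}{D}.
$$
Thus $\gamma_{n,m}$ is the population version of the estimator. The next two conditions allow it to be replaced by $\gamma$.

**Condition 3.1.** There are $\rho\le0$, $d\in\mathbb R$ and a positive function $A$, regularly varying with index $\rho$ and tending to zero, such that $\{h(y;t)-h_\gamma(y)\}/A(t)\to dH_{\gamma,\rho}(y)$ locally uniformly in $y>0$.

**Condition 3.2.** The sequence $\sqrt mA(n/m)$ is bounded, and $r=\lim d\sqrt mA(n/m)$ exists.

Condition 3.1 is second-order regular variation in the sense of de Haan and Stadtmüller (1996), with $d=0$ allowed. It follows by integration from the density condition of Li and Polak (2024b), and it does not require $U$ to be continuous. Condition 3.2 is the same as theirs.

From now on, $0<c_0<c_1<1$ are fixed, and $\Lambda'\subset\Lambda$ is a set on which $\|\lambda\|_\epsilon$ is bounded for some $\epsilon$.

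**Proposition 3.1.** *Under Condition 3.1 with $\gamma<1$, uniformly in $c_0\le c<1$ and $\lambda\in\Lambda'$,*
$$
\gamma_{n,m}(c,\lambda)=\gamma+R_m+A(n/m)\{dB+o(1)\}+O(m^{-1/2-\epsilon}),
$$
*where*
$$
B=B(c,\gamma,\rho,\lambda)=\frac{\beta}{\beta-\rho}\,\frac{h_{\gamma+\rho}(c)}{h_\gamma(c)}\int h_\rho\,d\lambda .
$$

### 3.3 Asymptotic Distribution

Let $\gamma<1$. Put $b=0$ if $\gamma<1/2$ and $b=1$ otherwise. For a standard Wiener process $W$, define
$$
J(t)=\int_b^ts^{-\gamma-1}W(s)\,ds,\qquad g(t,c)=\frac{\beta t^\gamma}{h_\gamma(c)}\Bigl\{\frac{J(ct)}{ct}-\frac{J(t)}{t}\Bigr\},\qquad Z=\int g(t,c)\,\lambda(dt).\tag{3.2}
$$
If $\|\lambda\|_\epsilon<\infty$, then $Z$ is a centered normal r.v., and we denote its variance by $v=v(c,\gamma,\lambda)$. For $\gamma<1/2$, $B$ and $v$ are the bias and variance in Li and Polak (2024b).

Let $S_1<S_2<\cdots$ be the partial sums of independent standard exponential r.v. Define
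$$
T_\gamma=\frac{|\beta|}{\gamma}\lim_{l\to\infty}\Bigl(\sum_{p\le l}S_p^{-\gamma}-\frac{l^\beta}{\beta}\Bigr)\quad(\gamma>\tfrac12,\ \gamma\ne1),\qquad T_1=\lim_{l\to\infty}\Bigl(\sum_{p\le l}S_p^{-1}-\log l\Bigr).
$$
These r.v. are stable with index $1/\gamma$ and totally skewed to the right (Samorodnitsky and Taqqu, 1994, Section 1.4). Let $T_{1/2}$ be standard normal. The corresponding scales are
$$
\theta_n=\frac{a(n)}{m\,a(n/m)}\quad(\gamma>\tfrac12),\qquad\theta_n=\frac{\{\int_1^ma(n/x)^2dx\}^{1/2}}{m\,a(n/m)}\quad(\gamma=\tfrac12).
$$
Under Conditions 3.1 and 3.2 they are equivalent to $m^{-\beta}$ and $\sqrt{(\log m)/m}$, respectively (Appendix B). Finally, for $\gamma<1$ let
$$
K=K(\gamma)=\Bigl\lfloor\frac1{2\beta}\Bigr\rfloor,\qquad I_q=I_q(\lambda)=\int t^{-q\beta}\lambda(dt),\quad 1\le q\le K .
$$
These moments are finite when $\|\lambda\|_\epsilon<\infty$. For $\gamma<1/2$ we have $K=0$, and the sums below are empty.

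**Theorem 3.2.** *Let $F\in\mathscr D(G_\gamma)$ with $\gamma<1$. On a suitable probability space there are standard Wiener processes $W_n$ and r.v. $\Theta_n$, not depending on $c$ or $\lambda$, for which the following hold. Here $Z_n$ is the variable $Z$ of (3.2) computed from $W_n$.*

*(i) Uniformly in $c_0\le c\le c_1$ and $\lambda\in\Lambda'$,*
$$
\widehat\gamma_{n,m}(c,\lambda)-\gamma_{n,m}(c,\lambda)=\sum_{q=1}^K\frac{(-1)^{q-1}}{q}\,\Theta_n^q\int w_n^q\,d\lambda+\frac{Z_n+o_p(1)}{\sqrt m}.
$$

*(ii) Under Conditions 3.1 and 3.2, uniformly in $c_0\le c<1$ and $\lambda\in\Lambda'$,*
$$
\widehat\gamma_{n,m}(c,\lambda)-R_m-\gamma=\sum_{q=1}^K\frac{(-1)^{q-1}}{q}\,I_q\,(\kappa\Theta_n)^q+\frac{Z_n+rB+o_p(1)}{\sqrt m}.
$$

*(iii) If $\gamma\ge1/2$, then $\Theta_n/\theta_n\Rightarrow T_\gamma$. If $\gamma>1/2$, then $(\Theta_n/\theta_n,W_n)\Rightarrow(T_\gamma,W)$ with independent components.*

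The first corollary holds on the whole domain of attraction and for every intermediate sequence.

**Corollary 3.1.** *Let $F\in\mathscr D(G_\gamma)$, and fix $c\in(0,1)$ and $\lambda\in\Lambda$ with $\|\lambda\|_\epsilon<\infty$. If $\gamma<1/2$, then $\sqrt m(\widehat\gamma_{n,m}-\gamma_{n,m})\Rightarrow\mathcal N(0,v)$. If $1/2\le\gamma<1$, then $(\widehat\gamma_{n,m}-\gamma_{n,m})/\theta_n\Rightarrow\kappa I_1T_\gamma$.*

The second corollary gives the exact rate and the limit law for every such measure.

**Corollary 3.2.** *Assume Conditions 3.1 and 3.2 with $\gamma<1$, and fix $c\in(0,1)$ and $\lambda\in\Lambda$ with $\|\lambda\|_\epsilon<\infty$. Then $\sqrt m(\widehat\gamma_{n,m}-\gamma)$ has a normal limit if and only if*
$$
I_1(\lambda)=\dots=I_K(\lambda)=0,\tag{3.3}
$$
*and the limit is then $\mathcal N(rB,v)$. If (3.3) fails, let $q$ be the least index with $I_q\ne0$, and put $L_q=(-1)^{q-1}q^{-1}I_q(\kappa T_\gamma)^q$.*

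*(a) If $\gamma=1/2$, then $\sqrt{m/\log m}\,(\widehat\gamma_{n,m}-\gamma)\Rightarrow\mathcal N(0,\kappa^2I_1^2)$.*

*(b) If $\gamma>1-1/(2q)$, then $m^{q\beta}(\widehat\gamma_{n,m}-\gamma)\Rightarrow L_q$.*

*(c) If $\gamma=1-1/(2q)$ with $q\ge2$, then $\sqrt m(\widehat\gamma_{n,m}-\gamma)\Rightarrow L_q+Z+rB$, with $L_q$ and $Z$ independent.*

The beta measures of Li and Polak (2024b) satisfy $\lambda(0,t]\ge0$ for all $t$, so that $I_1=\beta\int_0^1t^{-\beta-1}\lambda(0,t]\,dt>0$. For these measures the range $\gamma<1/2$ is therefore sharp. For an example of (c), take $\gamma=3/4$ and put masses $(-2,3,-1)/\log16$ at the points $(1,1/16,1/256)$. Then $I_1=0$, and the limit is $3\kappa^2T_{3/4}^2/\log16+Z+rB$.

Theorem 3.2 also improves the earlier result when $\gamma<1/2$. Besides a density, that result requires $c\le c_n$, where $m^\eta(1-c_n)\to\infty$ for some $\eta<\epsilon/(2+4\epsilon)$. Part (ii) allows $c$ to approach $1$ at any speed. By (2.1), the correction $R_m$ can be dropped even for $\eta=2\epsilon/(1+2\epsilon)$.

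The earlier result is formulated as an almost sure statement about a surrogate, in which $Y_l^{(n)}$ is replaced by $V(S_l/n)$. It is transferred to the estimator through an approximation in variational distance, equation (3.13) there. That approximation fails. For the standard exponential distribution, $\sqrt m\{Y_m^{(n)}-V(m/n)\}\Rightarrow\mathcal N(0,2)$, whereas $\sqrt m\{V(S_m/n)-V(m/n)\}\Rightarrow\mathcal N(0,1)$. We work with the estimator itself, and our proof confirms the limit law stated there.

The last result of this section concerns $\gamma\geq 1$.

**Theorem 3.3.** *Let $F\in\mathscr D(G_\gamma)$, and fix $c\in(0,1)$ and $\lambda\in\Lambda$.*

*(a) If $\gamma=1$, Conditions 3.1 and 3.2 hold, and $\|\lambda\|_\epsilon<\infty$, then*
$$
(\log m)^2\Bigl(\widehat\gamma_{n,m}-1+\frac1{\log m}\Bigr)\Rightarrow T_1+\frac{\log c}{1-c}-\frac12\int(\log t)^2\lambda(dt).
$$

*(b) If $\gamma>1$ and $\int t^{\beta-\epsilon}|\lambda|(dt)<\infty$ for some $\epsilon>0$, then*
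$$
\theta_n(\widehat\gamma_{n,m}-R_m-1)\Rightarrow-\frac{1}{\kappa T_\gamma}\int t^\beta\lambda(dt).
$$

## 4 The Optimal Measure Selection

For $\gamma<1$, let $\Lambda_\gamma$ be the set of $\lambda\in\Lambda$ that satisfy (3.3) and have $\|\lambda\|_\epsilon<\infty$ for some $\epsilon$. The optimal variance found by Segers (2005) for ordinary order statistics is
$$
v_S(c,\gamma)=\begin{cases}\gamma^2,&\gamma\le-1/2,\\ c\,(c^{-\gamma-1}-1)^2/h_\gamma(c)^2,&\gamma>-1/2.\end{cases}
$$

**Theorem 4.1.** *For $\gamma<1$ and $0<c<1$,*
$$
\inf_{\lambda\in\Lambda_\gamma}v(c,\gamma,\lambda)=v_*(c,\gamma):=v_S(c,\gamma)\prod_{q=2}^{K}\Bigl(\frac1{q(1-\gamma)}-1\Bigr)^2 .
$$
*The infimum is not attained.*

The product equals $1$ for $\gamma\le3/4$. At $\gamma=5/6$, $7/8$ and $9/10$ it equals $4$, $25$ and $196$. Thus, for a given $c$, CVaR order statistics never lower the optimal asymptotic variance, and they raise it exactly when $\gamma>3/4$. The last assertion of the theorem explains why Li and Polak (2024b) found no optimal measure.

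Since $\Lambda_\gamma$ depends on $\gamma$, we use a plug-in step, as Drees (1995) and Segers (2005) do. Let $\bar\gamma$ be an initial estimator with $\bar\gamma-\gamma=O_p(m^{-1/2})$, such as the ordinary Pickands estimator. Put $\bar\beta=1-\bar\gamma$ and fix an integer $\nu\ge1$. If $\bar\beta\le2m^{-1/4}$, let $\bar\lambda$ be any fixed element of $\Lambda$. Otherwise put $\bar K=K(\bar\gamma+m^{-1/4})$, and let $\bar\phi$ minimize
$$
\int_0^1\bigl\{c^{-\bar\gamma-1}\phi(s/c)1_{\{s\le c\}}-\phi(s)\bigr\}^2ds
$$
over the polynomials $\phi(s)=(1-s)^2P(s)$ with $\deg P\le\bar K+\nu$, subject to
$$
\int_0^1\phi(s)\,ds=0,\qquad\int_0^1\phi(s)\log(1/s)\,ds=1,\qquad\int_0^1\phi(s)s^{-q\bar\beta}ds=0\quad(2\le q\le\bar K).\tag{4.1}
$$
Finding $\bar\phi$ amounts to solving a finite linear system. Set
$$
\bar\lambda(dt)=\bar\beta^{-1}\bigl\{(1+\bar\gamma)t\bar\phi'(t)+t^2\bar\phi''(t)\bigr\}\,dt.\tag{4.2}
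$$

**Theorem 4.2.** *Assume Conditions 3.1 and 3.2 with $\gamma<1$, and fix $c\in(0,1)$. There are measures $\lambda_\nu\in\Lambda_\gamma$, depending only on $c$, $\gamma$ and $\nu$, such that*
$$
\sqrt m\{\widehat\gamma_{n,m}(c,\bar\lambda)-\gamma\}\Rightarrow\mathcal N\bigl(rB(c,\gamma,\rho,\lambda_\nu),\,v(c,\gamma,\lambda_\nu)\bigr),
$$
*and $v(c,\gamma,\lambda_\nu)\downarrow v_*(c,\gamma)$ as $\nu\to\infty$.*

## 5 Conclusion

The CVaR-based smoothed estimators can be asymptotically normal at rate $\sqrt m$ when the variance of $F$ is infinite. For $1/2\le\gamma<1$ the largest observations enter through a polynomial in a single r.v., and finitely many moment conditions on the measure remove that polynomial. Data-driven measures achieve this for every $\gamma<1$, with asymptotic variance arbitrarily close to $v_*$. All results here are asymptotic, and we have not studied the finite-sample performance of the measures (4.2).

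## A Proof of Theorem 3.1

We first set up the notation used in all the proofs. We always have $c\ge c_0$, so that $c_0k/2\le i<k$ and $tm<k\le tm+2$. The constant $\delta>0$ is arbitrarily small, and inequalities are asserted for large $n$. The finite constant $C$ may depend on the path $(S_p)$, but not on $n$, $t$, $c$ or any running variable. We write "wp1" for "with probability 1".

**Poisson representation.** Let $N(x)=\#\{p:S_p\le x\}$ and $M(x)=N(x)-x$. For $0<x\le3m$ put $Q_n(x)=U(n/x)$ and $a_n(x)=a(n/x)$, and define the measure $\mu_n$ by $\mu_n(x,y]=Q_n(x)-Q_n(y)$.

The sample is the image under $x\mapsto U(n/x)$ of $n$ independent uniform points on $(0,n)$. The number of these points in $(0,3m]$ is binomial, and its variational distance from the Poisson law with mean $3m$ is at most $3m/n$ (Barbour and Hall, 1984). Given their number, the points in $(0,3m]$ are independent and uniform, as are those of $N$. Hence there is a coupling under which, with probability tending to one,
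$$
X_p^{(n)}=Q_n(S_p),\qquad p\le2m+1 .
$$
All our theorems concern convergence in probability or in law. We may therefore assume this identity, and we drop the superscript $(n)$. Wp1, no $S_p$ is an atom of any $\mu_n$, $N(x)\le Cx$ for all $x$, and $S_{2m+1}\le3m$ for large $n$.

**Regular variation.** Potter's bounds (Bingham, Goldie and Teugels, 1989, Theorem 1.5.6) give
$$
a_n(x)/a_n(y)\le2(x/y)^{-\gamma}\max(x/y,y/x)^\delta,\qquad0<x,y\le3m .\tag{A.1}
$$
By (3.1), $\mu_n(x/2,x]\le Ca_n(x)$. Summing over dyadic intervals gives, for fixed $\xi\in\mathbb R$,
$$
\int_{(x,y]}u^\xi\mu_n(du)\le C\int_{x/2}^yu^{\xi-1}a_n(u)\,du,\qquad0\le x<y\le3m .\tag{A.2}
$$
Also by (3.1),
$$
\mu_n(m\,ds)/a_n(m)\to s^{-\gamma-1}ds\ \text{ on }(0,3],\qquad\mu_n(dx)/a(n)\to x^{-\gamma-1}dx\ \text{ on }(0,\infty),\tag{A.3}
$$
uniformly over the subintervals of any compact set. If $\gamma<1$, then (A.1) and (A.2) justify dominated convergence in
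$$
e_n(x)=\int_{(0,x]}u\,\mu_n(du)=xa_n(x)\int_0^1h(y;n/x)\,dy\sim\frac{xa_n(x)}{\beta},\tag{A.4}
$$
uniformly in $x\le3m$.

**Total excesses.** Put
$$
E_l=\sum_{p\le l}(X_p-X_{l+1})=\sum_{p\le l}p(X_p-X_{p+1})=\int_{(0,S_{l+1}]}N\,d\mu_n ,
$$
which is nondecreasing in $l$, and let $E(x)=E_{\lfloor x\rfloor}$. Write $\operatorname{av}_{[x,y]}f$ for the average of $f$ over $[x,y]$ with respect to $s^{-2}ds$, and note that $\operatorname{av}_{[ct,t]}s^\beta=t^\beta/\kappa(c)$.

We have $Y_l-Y_{l+1}=E_l/\{l(l+1)\}$. When $\gamma<1$, the function $V(x/n)$ is locally absolutely continuous with derivative $-e_n(x)/x^2$. Therefore, with $\bar E=\operatorname{av}_{[i,k]}E$,
$$
Y_i-Y_k=\Delta\bar E,\qquad D=\Delta\operatorname{av}_{[i,k]}e_n .\tag{A.5}
$$

**Lemma A.1.** *For every $\gamma\in\mathbb R$, wp1, $E_1>0$ and $0\le\log(E_m/E_l)\le C\log(2m/l)$ for $1\le l\le m$.*

*Proof.* We have $E_{2l}-E_l\le2l(X_{l+1}-X_{2l+1})$ and $E_l\ge(l/2)(X_{\lceil l/2\rceil}-X_{l+1})$. Hence
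$$
\frac{E_{2l}}{E_l}\le1+4\,\frac{|h(S_{2l+1}/S_{l+1};\,n/S_{l+1})|}{h(S_{\lceil l/2\rceil}/S_{l+1};\,n/S_{l+1})}.
$$
By the strong law, the two ratios of partial sums stay in compact subsets of $(1,\infty)$ and $(0,1)$, respectively. By (3.1), the denominator is bounded away from zero, and $E_{2l}\le CE_l$ for all $l\le m$. Iteration and monotonicity finish the proof. ∎

**Proof of Theorem 3.1.** Put $\chi_n=ma_n(m)/E_m$ and $z_n(t)=(E_m-\bar E)/\{ma_n(m)\}$. By (A.5) and Lemma A.1,
$$
\widehat\gamma_{n,m}-1-R_m=\int\log(1-\chi_nz_n)\,d\lambda,\qquad|\log(1-\chi_nz_n(t))|\le C\log(2/t).\tag{A.6}
$$
The strong law and (A.3) give, wp1 and locally uniformly in $s\in(0,1]$,
$$
\frac{E_m-E(ms)}{ma_n(m)}\to\int_s^1u^{-\gamma}du=h_{\gamma-1}(s).\tag{A.7}
$$
Thus $z_n(t)\to z(t):=\operatorname{av}_{[ct,t]}h_{\gamma-1}$. For $\gamma\ne1$ this equals $(1-t^\beta/\kappa)/\beta$.

If $\gamma\ge1$, letting $s\downarrow0$ in (A.7) shows that $\chi_n\to0$ wp1. The integral in (A.6) then tends to $0$ by dominated convergence.

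If $\gamma<1$, then eventually $E(ms)\le\int_{(0,2ms]}N\,d\mu_n$. This bound has mean $e_n(2ms)\sim(2s)^\beta ma_n(m)/\beta$. Markov's inequality and (A.7), with $s\downarrow0$, give $\chi_n\xrightarrow{p}\beta$. By dominated convergence along almost surely convergent subsequences, the integral in (A.6) tends in probability to $\int\log(t^\beta/\kappa)\,d\lambda=-\beta$. In both cases $R_m\to0$, and the theorem follows. ∎

## B Proof of Proposition 3.1

We use the identities
$$
\begin{aligned}
h(yz;t)-h(y;t)&=\frac{a(t/y)}{a(t)}\,h(z;t/y),\\
H_{\gamma,\rho}(yz)-H_{\gamma,\rho}(y)&=y^{-\gamma-\rho}H_{\gamma,\rho}(z)+y^{-\gamma}h_\gamma(z)h_\rho(y).
\end{aligned}
$$
With $z=1/2$, they show that Condition 3.1 implies
$$
\log\{y^\gamma a(t/y)/a(t)\}=A(t)\{dh_\rho(y)+o(1)\}\quad\text{locally uniformly in }y .\tag{B.1}
$$
Apply (B.1) at $t,2t,4t,\dots$ and sum, using Potter's bounds for $A$. For large $t$ this gives
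$$
|\log\{y^\gamma a(t/y)/a(t)\}|\le CA(t)y^{-\delta},\qquad0<y\le3 .\tag{B.2}
$$
Under Condition 3.2 it follows that $a_n(x)\sim(m/x)^\gamma a_n(m)$ uniformly in $1\le x\le m$. This proves the equivalents of $\theta_n$ stated in Section 3.3.

By (B.2) and Potter's bounds for $a$, we have $|y^\gamma a(t/y)/a(t)-1|\le CA(t)y^{-2\delta}$. By the first identity, the oscillation of $h(\cdot\,;t)-h_\gamma$ on $[y/2,y]$ is then at most $CA(t)y^{-\gamma-2\delta}$. Summing dyadically and renaming $\delta$ gives, for every $\gamma\in\mathbb R$,
$$
|h(y;t)-h_\gamma(y)|\le CA(t)\,y^{-\max(\gamma,0)-\delta},\qquad0<y\le3 .\tag{B.3}
$$

Now let $\gamma<1$. Since $\int_0^1H_{\gamma,\rho}=1/\{\beta(\beta-\rho)\}$, dominated convergence in (A.4) yields
$$
\log\frac{\beta e_n(x)}{xa_n(x)}=A(n/x)\Bigl\{\frac d{\beta-\rho}+o(1)\Bigr\}\quad\text{uniformly in }x\le3m .
$$
Put $\psi_n(s)=\log\{e_n(ms)/(s^\beta e_n(m))\}$ for $0<s\le2$. The last display, (B.1) and (B.2) give
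$$
|\psi_n(s)|\le CA(n/m)s^{-\delta},\qquad\frac{\psi_n(s)}{A(n/m)}\to\frac{d\beta}{\beta-\rho}h_\rho(s)\ \text{ locally uniformly}.\tag{B.4}
$$

Let $w=\kappa(c)t^{-\beta}$ and $w_n^0=\kappa(i/k)(k/m)^{-\beta}$. By (A.5), $w_n^0/w_n$ is the average of $\exp\psi_n$ over $[i/m,k/m]$ with respect to $s^{-\gamma-1}ds$. Also, $\log\kappa$ is Lipschitz on $[c_0/2,1)$ and $|i/k-c|\le1/k$. Hence
$$
\Bigl|\log\frac{w_n^0}{w_n}\Bigr|\le CA(n/m)(k/m)^{-\delta},\qquad\Bigl|\log\frac{w_n^0}{w}\Bigr|\le C\log\Bigl(1+\frac2{tm}\Bigr)\le C_\xi(tm)^{-\xi}\tag{B.5}
$$
for every $\xi\in(0,1]$. By (B.4) and the relation $h_\rho(ut)=u^{-\rho}h_\rho(t)+h_\rho(u)$,
$$
\frac{\log(w_n^0/w_n)}{A(n/m)}\to\frac{d\beta}{\beta-\rho}\cdot\frac{h_{\gamma+\rho}(c)h_\rho(t)+H_{\gamma,\rho}(c)}{h_\gamma(c)},
$$
uniformly in $c_0\le c<1$ and $t\ge\tau$, for each $\tau>0$. Both sides are $O(t^{-\delta})$, so we may integrate this limit uniformly over $\Lambda'$. Finally, $\int\log w\,d\lambda=\beta$, and hence
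$$
\gamma_{n,m}=\int\log\frac{\Delta}{w_n}\,d\lambda=\gamma+R_m+\int\log\frac{w_n^0}{w_n}\,d\lambda-\int\log\frac{w_n^0}{w}\,d\lambda .
$$
The last integral is $O(m^{-1/2-\epsilon})$, by (B.5) with $\xi=1/2+\epsilon$. ∎

## C Proof of Theorem 3.2

Following the plan of Segers (2005), we approximate the integrand in a weighted supremum norm. The additional step is to split off a random term that is common to all the spacings.

By the strong approximation of the Poisson process (Ethier and Kurtz, 1986, Section 7.5), we may assume that $M(x)-W(x)=O(\log x)$ wp1 as $x\to\infty$, for a standard Wiener process $W$. Put $W_n(s)=m^{-1/2}W(ms)$. Then
$$
\sup_{s\le3}|m^{-1/2}M(ms)-W_n(s)|\to0\quad\text{wp1}.\tag{C.1}
$$
Let $J_n$ and $g_n$ be the processes in (3.2) computed from $W_n$. Define
$$
\Xi_n(x)=\int_{(0,x]}M\,d\mu_n,\qquad\Xi_n^\circ(x)=\Xi_n(x)-b\,\Xi_n(m),\qquad\Theta_n=\frac{b\,\Xi_n(m)}{e_n(m)} .
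$$
The integrals converge because $|M(x)|\le Cx$. Define $f_n(t,c)$ by
$$
\frac{Y_i-Y_k}{D}=1+w_n\Theta_n+\frac{f_n}{\sqrt m}.\tag{C.2}
$$
*Setting (i)* means that $F\in\mathscr D(G_\gamma)$ and $c$ ranges over $[c_0,c_1]$. *Setting (ii)* means that Conditions 3.1 and 3.2 hold and $c$ ranges over $[c_0,1)$. In both, $\gamma<1$. Let $P_K(x)=\sum_{q=1}^K(-1)^{q-1}x^q/q$.

**Theorem C.1.** *In both settings,*
$$
\sup_{t,c}\ t^{1/2+\epsilon}\Bigl|\sqrt m\Bigl\{\log\frac{Y_i-Y_k}{D}-P_K(w_n\Theta_n)\Bigr\}-g_n(t,c)\Bigr|\xrightarrow{p}0 .
$$

The proof uses a lemma on $\Xi_n^\circ$ and a proposition on $f_n$. Put $\omega_n(x)=x^{1/2}(m/x)^\delta$. For $y=3m2^{-p}$, Doob's inequality gives
$$
P\Bigl(\sup_{x\le y}|M(x)|>u\,\omega_n(y/2)\Bigr)\le Cu^{-2}2^{-2\delta p}
$$
with a nonrandom $C$. Summing over $p\ge0$ gives
$$
\sup_{0<x\le3m}|M(x)|/\omega_n(x)=O_p(1).\tag{C.3}
$$

**Lemma C.1.** *Uniformly in $0<x\le m+1$, we have $|\Xi_n^\circ(x)|\le O_p(1)\,\omega_n(x)a_n(x)$. For each $\tau>0$, uniformly in $\tau\le s\le2$,*
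$$
\Xi_n^\circ(ms)=\sqrt m\,a_n(m)\{J_n(s)+o_p(1)\}.
$$

*Proof.* By (C.3), (A.2) and (A.1), the ratio $|\Xi_n^\circ(x)|/\{\omega_n(x)a_n(x)\}$ is at most
$$
O_p(1)\int_0^1u^{-1/2-\gamma-2\delta}du\quad(\gamma<\tfrac12),\qquad O_p(1)\int_{1/4}^\infty u^{-1/2-\gamma-\delta/2}du\quad(\gamma\ge\tfrac12).
$$
In the second case (A.1) is used with $\delta/2$. Both integrals are finite for small $\delta$.

Next consider the increments of $\Xi_n(ms)$ on $[\tau,2]$. By (C.1) we may replace $M(ms)$ by $\sqrt mW_n(s)$. The law of $W_n$ does not depend on $n$, so with high probability $W_n$ is uniformly close to a step function on a fixed fine grid. Applying (A.3) to this step function proves the approximation for the increments. This suffices when $b=1$.

When $b=0$, the interval $(0,\tau']$ contributes $O_p(1)(\tau')^{1/2-\gamma-2\delta}$ to both normalized processes. We apply the result for increments on $[\tau',2]$ and let $\tau'\downarrow0$. ∎

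**Proposition C.1.** *In both settings, $|f_n(t,c)|\le O_p(1)(m/k)^{1/2+\delta}$ uniformly in $t$ and $c$, and $\sup_{t,c}t^{1/2+\epsilon}|f_n-g_n|\xrightarrow{p}0$.*

*Proof.* Differentiating $J_n(s)/s$ shows that
$$
g_n(t,c)=\beta\,\frac{\operatorname{av}_{[ct,t]}\{J_n(s)-s^{-\gamma}W_n(s)\}}{\operatorname{av}_{[ct,t]}s^\beta}.\tag{C.4}
$$
Since $|W_n(s)|\le O_p(1)s^{1/2-\delta}$ on $(0,1]$, it follows that $|g_n|\le O_p(1)t^{-1/2-\delta}$ uniformly in $c_0\le c<1$. As $m/k\le1/t$, it is enough to prove the bound on $f_n$ and to show that $f_n-g_n=o_p(1)$ uniformly on $t\ge\tau$, for each $\tau>0$.

*Setting (i).* For an integer $l\le m+1$, compare $\sum_{p\le l}\{Q_n(S_p)-Q_n(l)\}$ with the same sum over $p\le N(l)$. The latter equals $e_n(l)+\Xi_n(l)$. The two sums differ by $|M(l)|$ terms, and in each of them $S_p$ lies between $l$ and $S_l$. Hence
$$
l\{Y_l-V(l/n)\}=\Xi_n(l)+\zeta_l,\qquad|\zeta_l|\le|M(l)|\,a_n(l)\,|h(S_l/l;n/l)| .
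$$
By (3.1) and the strong law, the last factor is bounded, and it tends to zero uniformly over $l\ge c_0\tau m$. From (C.2),
$$
f_n=\frac{\sqrt m}{D}\Bigl\{\frac{\Xi_n^\circ(i)+\zeta_i}{i}-\frac{\Xi_n^\circ(k)+\zeta_k}{k}\Bigr\}.
$$
Since $\Delta\ge(1-c_1)/k$, relations (A.4) and (A.5) give $D\ge a_n(k)/C$. They also give $D/a_n(m)\to t^{-\gamma}h_\gamma(c)/\beta$ uniformly on $t\ge\tau$. Both claims now follow from (C.3) and Lemma C.1.

*Setting (ii).* For $1\le x<m+1$, put $\sigma=S_{\lfloor x\rfloor+1}$. The difference $\zeta(x):=E(x)-e_n(x)-\Xi_n(x)$ is the oriented integral of $N\,d\mu_n$ from $x$ to $\sigma$. Thus
$$
\zeta(x)=-N^*a_n(x)\,h(\sigma/x;n/x)
$$
for some $N^*$ between $N(x)$ and $\lfloor x\rfloor+1$.

The ratio $\sigma/x$ stays in a compact subset of $(0,\infty)$, and $|x-\sigma-M(\sigma)|\le1$. Condition 3.2 and Potter's bounds give $A(n/x)\le Cm^{-1/2}(m/x)^\delta\le C\omega_n(x)/x$. By Condition 3.1 and (C.3),
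$$
|\zeta(x)|\le Cxa_n(x)\{|\sigma/x-1|+A(n/x)\}\le O_p(1)\,\omega_n(x)a_n(x).
$$
Now let $x=ms$ with $s\ge c_0\tau$. Uniformly in $s$, we have $N^*/x\to1$, $\sigma/x\to1$ and, by (C.1), $x-\sigma=\sqrt m\{W_n(s)+o_p(1)\}$. Since $h_\gamma'(1)=-1$ and $H_{\gamma,\rho}(1)=0$, the two conditions give $h(\sigma/x;n/x)=(x-\sigma)/x+o_p(m^{-1/2})$. Therefore
$$
\zeta(ms)=-\sqrt m\,a_n(m)\{s^{-\gamma}W_n(s)+o_p(1)\}.
$$
By (A.5) and (C.2),
$$
f_n=\sqrt m\,\frac{\operatorname{av}_{[i,k]}(\Xi_n^\circ+\zeta)}{\operatorname{av}_{[i,k]}e_n}.
$$
The bound on $f_n$ follows from Lemma C.1 and (A.4). On $t\ge\tau$, the same results show that $f_n$ equals, up to $o_p(1)$, the right side of (C.4) with $[i/m,k/m]$ in place of $[ct,t]$. The endpoints of these two intervals differ by $O(1/m)$. After the substitution $u=1/s$ the averages are Lebesgue averages. Their difference is therefore bounded by a modulus of continuity of the integrand at scale $O(1/m)$, however short the intervals are, and this is $o_p(1)$. ∎

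**Proof of Theorem C.1.** Put $x=w_n\Theta_n$ and $y=f_n/\sqrt m$. If $b=0$, then $x=0$. If $b=1$, Lemma C.1 gives
$$
|\Xi_n(m)|\le|\Xi_n(1)|+|\Xi_n^\circ(1)|=O_p(m^\delta)\,a(n).
$$
By (A.1), (A.4), (A.5) and Proposition C.1, uniformly in $t$ and $c$,
$$
|x|\le O_p(m^{2\delta})\,k^{-\beta},\qquad|y|\le O_p(m^\delta)\,k^{-1/2}.
$$
In view of Proposition C.1, it remains to prove that
$$
\sup_{t,c}\ \sqrt m\,t^{1/2+\epsilon}\,|\log(1+x+y)-P_K(x)-y|\xrightarrow{p}0 .\tag{C.5}
$$

Suppose first that $k>m^{\epsilon/2}$. For small $\delta$, both $x$ and $y$ are uniformly $o_p(1)$. By Taylor's formula, the absolute value in (C.5) is at most
$$
C(|x|^{K+1}+|xy|+y^2)\le O_p(m^{(2K+3)\delta})\,k^{-1/2-\eta},\qquad\eta=\min\{(K+1)\beta-\tfrac12,\ \beta,\ \tfrac12\}.
$$
The definition of $K$ makes $\eta$ positive. Since $\sqrt m\,t^{1/2+\epsilon}\le\sqrt k$, this range contributes $O_p(m^{(2K+3)\delta-\eta\epsilon/2})$.

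Suppose next that $k\le m^{\epsilon/2}$. Then $\sqrt m\,t^{1/2+\epsilon}\le m^{-\epsilon}k\le m^{-\epsilon/2}$. By Lemma A.1, (A.1), (A.4) and $\chi_n\xrightarrow{p}\beta$,
$$
\log(1+x+y)=\log\frac{\bar E}{E_m}+\log\frac{E_m}{e_n(m)}+\log w_n=O_p(\log m).
$$
Also $|P_K(x)|+|y|=O_p(m^{(2K+1)\delta})$. For small $\delta$ both ranges contribute $o_p(1)$, which proves (C.5). ∎

**Proof of Theorem 3.2.** Part (i) follows by integrating Theorem C.1 against $\lambda$.

For (ii), we integrate Theorem C.1 in setting (ii) and apply Proposition 3.1. It remains to replace $w_n$ by $w=\kappa t^{-\beta}$. By (B.5) and Condition 3.2, $w_n\le Cw_n^0\le Ct^{-\beta}$. Hence $|w_n^q-w^q|\le Ct^{-q\beta}|\log(w_n/w)|$ for $1\le q\le K$. Using (B.5) with $\xi=1/2+\epsilon-q\beta$ gives
$$
\int|w_n^q-w^q|\,d|\lambda|\le C\|\lambda\|_\epsilon\bigl(m^{-1/2}+m^{q\beta-1/2-\epsilon}\bigr).
$$
Part (iii), proved next, gives $\Theta_n^q=O_p(m^{-q\beta}\sqrt{\log m})$. The replacement therefore costs $o_p(m^{-1/2})$.

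The marginal limits in (iii) are versions of the results of Csörgő and Mason (1986). We prove them directly, since we also need the joint convergence.

Let $1/2<\gamma<1$. Wp1, $|M(x)|\le C\min(x,x^{1/2+\delta})$ for all $x>0$. By (A.1) and (A.2), the part of $\Xi_n(m)/a(n)$ coming from outside $[\tau,1/\tau]$ is at most $C(\tau^{\beta-\delta}+\tau^{\gamma-1/2-2\delta})$. With (A.3), it follows that wp1
$$
\frac{\Xi_n(m)}{a(n)}\to\int_0^\infty M(x)x^{-\gamma-1}dx=\lim_{l\to\infty}\Bigl\{\frac1\gamma\sum_{p\le l}(S_p^{-\gamma}-S_l^{-\gamma})-\frac{S_l^\beta}{\beta}\Bigr\}=\frac{T_\gamma}{\beta}.
$$
The last step uses $S_l=l+O(l^{1/2+\delta})$. By (A.4), $\Theta_n/\theta_n\to T_\gamma$ wp1.

For fixed $L$, the process $W_n(s)$ is uniformly within $o_p(1)$ of $m^{-1/2}\{M(L+ms)-M(L)\}$ on compact sets. The latter process is independent of $M$ on $[0,L]$. Since $T_\gamma$ is an almost sure limit, as $L\to\infty$, of functions of $M$ on $[0,L]$, the asymptotic independence follows.

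Let $\gamma=1/2$ and $s_n^2=\int_1^ma_n(x)^2dx$. Fatou's lemma gives $a(n)=o(s_n)$ and $\sqrt m\,a_n(m)=o(s_n)$. We have
$$
\frac{\Xi_n(m)}{2s_n}=\int_0^mu_n\,dM,\qquad u_n(x)=\frac{Q_n(x)-Q_n(m)}{2s_n}.
$$
Since $U\sim2a$ (de Haan and Ferreira, 2006, Lemma 1.2.9), we get $\int_0^1u_n\to0$, $\sup_{[1,m]}u_n\to0$ and $\int_1^mu_n^2\to1$. So the integral against $M$ over $(0,1]$ is $o_p(1)$. The integral over $(1,m]$ has characteristic function
$$
\exp\int_1^m(e^{\mathrm izu_n}-1-\mathrm izu_n)\,dx\to e^{-z^2/2}.
$$
As $e_n(m)\sim2ma_n(m)$, we conclude that $\Theta_n/\theta_n\Rightarrow\mathcal N(0,1)$. ∎

**Proof of Corollaries 3.1 and 3.2.** By (A.1), (A.4) and (A.5), $w_n\to\kappa t^{-\beta}$ and $w_n\le Ct^{-\beta-\delta}$. Hence $\int w_n^q\,d\lambda\to\kappa^qI_q$ for $q\le K$. For $1/2\le\gamma<1$ we have $\theta_n\to0$ and $\sqrt m\,\theta_n\to\infty$, by (A.1) and, when $\gamma=1/2$, by $\sqrt m\,a_n(m)=o(s_n)$. Corollary 3.1 now follows from (i) and (iii).

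The limits in Corollary 3.2 follow from (ii), (iii) and (2.1) by keeping the terms of largest order. In cases (a) and (b), $\sqrt m(\widehat\gamma_{n,m}-\gamma)$ is not tight. In case (c), its limit has infinite variance. So (3.3) is necessary for a normal limit. ∎

## D Proof of Theorem 3.3

We use the notation of the proof of Theorem 3.1, and all statements hold wp1. For $\gamma\ge1$, relations (A.1) and (A.2) give
$$
0\le z_n(t)\le\frac{1}{ma_n(m)}\int_{(S_{i+1},S_{m+1}]}N\,d\mu_n\le Ct^{\beta-\delta}.
$$
Put $x=\chi_nz_n\in[0,1)$. Using Taylor's formula when $x\le1/2$ and (A.6) when $x>1/2$, we get
$$
|\log(1-x)|\le Cx\log(2/t),\qquad|\log(1-x)+x|\le Cx^2\log(2/t).\tag{D.1}
$$

(b) By (A.6), (D.1) and dominated convergence,
$$
\chi_n^{-1}(\widehat\gamma_{n,m}-1-R_m)\to-\int z\,d\lambda=-\frac1{\kappa|\beta|}\int t^\beta\,d\lambda .
$$
By (A.1)–(A.3), $(\theta_n\chi_n)^{-1}=E_m/a(n)\to\int_0^\infty N(x)x^{-\gamma-1}dx=T_\gamma/|\beta|$. This proves (b).

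(a) Apply (B.3) with $t=n/m$ and $y=S_p/m$, and use $S_p=p+O(p^{2/3})$. Uniformly in $l\le m$,
$$
\frac{E_l}{ma_n(m)}=\sum_{p\le l}\Bigl(\frac1{S_p}-\frac1{S_{l+1}}\Bigr)+O(m^{-1/2+\delta})=\log l+T_1-1+O(l^{-1/3}).
$$
Hence $1/\chi_n=\log m+T_1-1+o(1)$. Averaging over $[i,k]$ and using $|i/k-c|\le1/k$ gives $z_n(t)=z(t)+O((tm)^{-1/3})$, where
$$
z(t)=\log(1/t)-\frac{\log c}{1-c}-1 .
$$
By (A.6), (D.1) and dominated convergence,
$$
\widehat\gamma_{n,m}-1-R_m=-\chi_n\{1+O(m^{-1/3})\}-\chi_n^2\Bigl\{\frac12\int(\log t)^2d\lambda-\frac{\log c}{1-c}-1+o(1)\Bigr\}.
$$
Substituting $\chi_n=1/\log m-\{T_1-1+o(1)\}/(\log m)^2$ and using (2.1) proves (a). ∎

## E Proof of Theorems 4.1 and 4.2

In this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. Let $\mathcal T$ be the isometry $\mathcal T\phi(s)=c^{-1/2}\phi(s/c)1_{\{s\le c\}}$, whose adjoint is $\mathcal T^*f(s)=c^{1/2}f(cs)$. Put $\alpha=c^{-\gamma-1/2}$. With $\lambda\in\Lambda_\gamma$ we associate the functions
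$$
\Psi(u)=\int_{[u,1]}t^{-\beta}\lambda(dt),\qquad\phi(s)=\beta\int_s^1u^{-\gamma-1}\Psi(u)\,du .
$$

**Lemma E.1.** *The function $\phi$ is continuous on $(0,1]$, belongs to $L^2(0,1)$, and has $\phi(1)=0$. Moreover,*
$$
v(c,\gamma,\lambda)=\|\alpha\mathcal T\phi-\phi\|^2/h_\gamma(c)^2,\tag{E.1}
$$
$$
\int t^{-z}\lambda(dt)=(1-z/\beta)(1-z)\int_0^1s^{-z}\phi(s)\,ds,\qquad z\le1/2 .\tag{E.2}
$$

*Proof.* We first show that $|\Psi(u)|\le\|\lambda\|_\epsilon u^{1/2+\epsilon-\beta}$. For $\gamma<1/2$, this is immediate once $\epsilon$ is reduced so that $1/2+\epsilon\le\beta$. For $\gamma\ge1/2$, it follows from $\Psi(u)=-\int_{(0,u)}t^{-\beta}d\lambda$, which holds because $I_1=0$. Hence $\phi'(s)=O(s^{-3/2+\epsilon})$ and $\phi(s)=O(s^{-1/2+\epsilon})$, which gives the first assertions.

Let $f\in C^1(0,1]$ and $f^\sharp(t)=\beta^{-1}t^\gamma(t^\beta f(t))'$. Suppose that $f$ and $f^\sharp$ are $O(t^{-1/2-\delta})$ with $\delta<\epsilon$. Integration by parts gives
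$$
\int f\,d\lambda=\int_0^1\Psi(u)(u^\beta f(u))'du=-\int_0^1u\phi'(u)f^\sharp(u)\,du,
$$
since the boundary term at zero is $O(u^{\epsilon-\delta})$.

For $f=t^{-z}$ we have $f^\sharp=(1-z/\beta)t^{-z}$, and a second integration by parts gives (E.2). For $f=g(\cdot,c)$ we have $f^\sharp(t)=\{c^{-\gamma-1}W(ct)-W(t)\}/\{th_\gamma(c)\}$. Since $\int_0^1|\phi'(u)|\sqrt u\,du<\infty$, the stochastic Fubini theorem gives $Z=h_\gamma(c)^{-1}\int_0^1(\alpha\mathcal T\phi-\phi)\,dW$. This proves (E.1). ∎

Evaluate (E.2) at $z=0$ and at $z=q\beta$, and differentiate it at $z=0$. This shows that $\phi$ satisfies (4.1) with $(\beta,K)$ in place of $(\bar\beta,\bar K)$. We call these equations *the constraints*.

Conversely, let $\mathcal P$ be the space of polynomials divisible by $(1-s)^2$. For $\phi\in\mathcal P$ put
$$
\lambda_\phi(dt)=\beta^{-1}t^\beta(t^{1+\gamma}\phi'(t))'dt,
$$
which is (4.2) at the true $\gamma$. This measure has a polynomial density, and two integrations by parts give (E.2) for all $z<1$. If $\phi$ satisfies the constraints, then $\lambda_\phi\in\Lambda_\gamma$; when $K\ge1$, the factor $1-z/\beta$ supplies $I_1=0$. Since $\phi(1)=\phi'(1)=0$, the function associated with $\lambda_\phi$ is $\phi$ itself.

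**Proof of Theorem 4.1.** Let $\mathcal H\subset L^2(0,1)$ be spanned by $1$ and the functions $s^{-q\beta}$ with $q\ge2$ and $q\beta<1/2$. Let $\ell$ be the component of $\log(1/s)$ orthogonal to $\mathcal H$, and put
$$
\Phi=\{\phi\in L^2(0,1):\ \phi\perp\mathcal H,\ \langle\phi,\log(1/s)\rangle=1\}.
$$
The unique element of least norm in $\Phi$ is $\ell/\|\ell\|^2$.

Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that, for distinct exponents greater than $-1/2$, the distance in $L^2(0,1)$ from $s^x$ to the span of finitely many $s^{x_p}$ is
$$
(2x+1)^{-1/2}\prod_p\frac{|x-x_p|}{x+x_p+1}.
$$
Apply this to $\mathcal H$, divide by $x$, and let $x\downarrow0$. Since $(1-s^x)/x\to\log(1/s)$ in $L^2$, we obtain
$$
\|\ell\|=\prod_{q=2}^K\frac{q\beta}{1-q\beta}.\tag{E.3}
$$
A factor with $q\beta=1/2$ equals $1$, so it may be included.

*Lower bound.* Put $\alpha_1=\max(\alpha,1)$, $\alpha_2=\min(\alpha,1)$, $\alpha_0=\alpha_1-\alpha_2\sqrt c$, and $\mathcal A=(\alpha_1-\alpha_2\mathcal T)/\alpha_0$. Since $\mathcal T$ is an isometry, expanding the squares shows that $\|\alpha\mathcal T\phi-\phi\|=\alpha_0\|\mathcal A\phi\|$. Also $\alpha_0^2/h_\gamma(c)^2=v_S(c,\gamma)$. Thus (E.1) becomes
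$$
v=v_S\|\mathcal A\phi\|^2 .
$$
For $z<1/2$, the operator $\mathcal A^*$ multiplies $s^{-z}$ by $(\alpha_1-\alpha_2c^{1/2-z})/\alpha_0>0$, so $\mathcal A^*\mathcal H=\mathcal H$. Moreover, $\mathcal A^*\log(1/s)-\log(1/s)$ is constant. Hence $\phi\in\Phi$ if and only if $\mathcal A\phi\in\Phi$. For $\lambda\in\Lambda_\gamma$ we have $\phi\in\Phi$, and (E.3) gives $v\ge v_S/\|\ell\|^2=v_*$.

*The bound is not attained.* Equality would force $\mathcal A\phi=\ell/\|\ell\|^2$. On $(c,1]$ we have $\mathcal A\phi=\alpha_1\phi/\alpha_0$, which tends to $0$ as $s\uparrow1$. So equality would imply $\ell(1)=0$. However, $s\ell'(s)\in\mathcal H$, and therefore
$$
0=\int_0^12s\,\ell'(s)\ell(s)\,ds=\ell(1)^2-\|\ell\|^2 .
$$
Thus $\ell(1)\ne0$.

*The bound is approached.* The space $\mathcal P$ is dense in $L^2(0,1)$. If $K\ge2$ and $K\beta=1/2$, let $\mathcal P_0$ be the kernel in $\mathcal P$ of the functional $\phi\mapsto\int_0^1s^{-1/2}\phi(s)\,ds$. Otherwise let $\mathcal P_0=\mathcal P$.

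This functional is unbounded in the $L^2$ norm. Indeed, if some $u\in L^2$ represented it, the integrable function $(1-s)^2(u-s^{-1/2})$ would be orthogonal to all polynomials, forcing $u=s^{-1/2}\notin L^2$. So $\mathcal P_0$ is dense in every case.

Since $\|(\mathcal T^*)^pf\|^2=\int_0^{c^p}f^2\to0$, the operator $\mathcal T^*$ has no eigenvalue $\ge1$. Hence $\mathcal A^*$ is injective, and $\mathcal A\mathcal P_0$ is a dense linear subspace. A dense linear subspace meets any closed affine subspace of finite codimension in a dense subset of it. So there are $\phi\in\mathcal P_0$ with $\mathcal A\phi\in\Phi$ arbitrarily close to $\ell/\|\ell\|^2$. These $\phi$ satisfy the constraints, and $v(c,\gamma,\lambda_\phi)$ is arbitrarily close to $v_*$. ∎

**Proof of Theorem 4.2.** The step function $K(\cdot)$ is right-continuous. Also $\bar\gamma+m^{-1/4}$ converges to $\gamma$ in probability, and exceeds $\gamma$ with probability tending to one. Hence $\bar\beta>2m^{-1/4}$ and $\bar K=K$ with probability tending to one.

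The constraints (4.1) are linearly independent on the given space of polynomials. To see this, note that by Rolle's theorem a nontrivial combination of $1$, $\log s$ and the $s^{-q\bar\beta}$ has at most $\bar K+1$ zeros in $(0,1)$. Orthogonality to $(1-s)^2P(s)$ for all $P$ of degree at most $\bar K+1$ would require at least $\bar K+2$ sign changes. The quadratic form is positive definite, since it is at least $\int_c^1\phi^2$. The minimizer is therefore unique, and for fixed $\bar K$ it is continuous in $\bar\gamma$.

Let $\phi_\nu$ be the minimizer for $(\gamma,K)$, and put $\lambda_\nu=\lambda_{\phi_\nu}$. The coefficients of $\bar\phi$ converge in probability to those of $\phi_\nu$, so $\|\bar\lambda-\lambda_\nu\|_\epsilon\xrightarrow{p}0$. Identity (E.2) at $\bar\gamma$ gives $\int t^{-q\bar\beta}d\bar\lambda=0$ for $1\le q\le\bar K$. By the mean value theorem, $I_q(\bar\lambda)=O_p(m^{-1/2})$ for $1\le q\le K$.

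Theorem 3.2(ii) is uniform in the measure, so it applies to $\bar\lambda$. The sum over $q$ is $o_p(m^{-1/2})$, because $\Theta_n\xrightarrow{p}0$. Since $|g_n|\le O_p(1)t^{-1/2-\epsilon}$, replacing $\bar\lambda$ by $\lambda_\nu$ changes $Z_n+rB$ by $o_p(1)$. Together with (2.1), this proves the limit law.

Finally, the spaces of polynomials increase to $\mathcal P$ as $\nu\to\infty$. The last step in the proof of Theorem 4.1 then gives $v(c,\gamma,\lambda_\nu)\downarrow v_*(c,\gamma)$. ∎
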